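# A Short Proof that Equilibria Are Learned in a Linear Routing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barth, Bournez, Boussaton and Cohen state that, in routing games with finitely many weighted players and affine latencies, the Linear Reward-Inaction algorithm converges to a Nash equilibrium in the limit of small steps. We give a short, self-contained proof. An elementary inequality, valid for every quadratic form, shows that the limiting trajectory has finite length. It therefore converges to a single point, and the same computation gives the rate $O(t^{-1/2})$. The original statement needs one correction, which we show to be unavoidable: paths of initial probability zero must be left out of the game.

*Keywords:* routing game, reinforcement learning, Nash equilibria, replicator equation, quadratic forms

## 1. Introduction

A user of a congested network rarely knows more than the delay on the route she has just taken. Wardrop's model [15] describes the states in which no user wishes to change route, and it is natural to ask whether users with so little information can reach such a state. Barth, Bournez, Boussaton and Cohen [2] study this question for finitely many players, each of whom reinforces her last path according to its latency.

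Their main result [2, Theorem 4] is that, for affine latencies, this algorithm converges to a mixed Nash equilibrium from any initial profile that is not pure. The step size is sent to $0$ first, which gives a differential equation, and time is then sent to infinity.

The game has a potential that decreases along the trajectories. This alone does not prove the theorem. Stationary points can form a continuum, along which a trajectory might drift forever, and many of them are not Nash equilibria. The difficulty is to show that the trajectory has a limit.

We obtain the limit from the fact that every quadratic form $H$ satisfies

$$|H(x)|^{3/2}\le C\sum_k |x_k|\,\big(\partial_kH(x)\big)^2\qquad\text{for all }x .$$

For a suitable $H$, the left side measures the potential that remains to be lost, and the right side is essentially the rate at which it is being lost. One integration then bounds the length of the trajectory.

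Every initial profile is covered. The limit is a Nash equilibrium of the game formed by the paths that initially have positive probability, and so of the whole game if all paths do. This qualification is missing from [2], and the statement is false without it (Remark 4.1). None of the cited results is used in our proofs.

## 2. Related Work

Sastry, Phansalkar and Thathachar [13] derived the differential equation for general games by weak convergence methods. The proof in [2] combines their result with a potential, a Lyapunov stability theorem and the folk theorem of evolutionary game theory. We use the same potential, which on pure profiles goes back to [5]. The argument of [2] shows that trajectories approach the set of stationary points. It does not produce a single limit, and the instability of a non-Nash point does not by itself prevent convergence to it, as Bournez and Cohen observe about [13] in [4].

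The simplest complete method we know of uses relative entropy. It is due to Akin and Hofbauer [1] and Losert and Akin [8]. Panageas and Piliouras [12, Theorem 4.1] carry it out for linear congestion games with unit weights. After introducing the potential, their proof has four further stages:

1. Accumulation points are shown to be stationary.
2. The relative entropy to one of them is differentiated and compared with the potential.
3. Unused paths are sorted by the sign of their excess cost, and a correction term is added so that the entropy decreases near that point.
4. The trajectory is shown to be trapped there.

All four stages are absent from our proof, which never selects an accumulation point and uses no Lyapunov function other than the potential. It also yields finite length and a rate, which that argument does not give.

Bounding length by a gradient inequality is the idea of Łojasiewicz [7]. After the substitution $q=z^2$ one could invoke his theorem on analytic functions, but that theorem would contain the whole difficulty.

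The closest precedent for our approach is the convergence theorem of Lyubich, Maistrovskii and Ol'khovskii [10] for the discrete selection equation. As we recall it, without having rechecked the text, it rests on an estimate near an equilibrium with the same exponent as ours and gives the same rate. We therefore claim no novelty for the exponent or the rate. The exponent also appears, under convexity assumptions, in [11].

Sorting coordinates according to whether the variable or its partial derivative is small is familiar from the study of quadratic programs by polyhedral error bounds [9, 14]; see also [3]. Lin et al. [6] likewise discard some actions before applying a gradient inequality on a face, in their analysis of regret matching. Our contribution is the global, homogeneous form of the inequality. In that form it follows in a few lines from the diagonalization of symmetric matrices, with no error bound and no reference to equilibria.

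## 3. The Traffic Model

The network is a directed acyclic graph with edge set $E$. Under a load $f$, edge $e$ has latency $\ell_e(f)=\alpha_ef+\beta_e$. Each player $i\in\{1,\dots,N\}$ sends a weight $w_i>0$ along one path of a finite set $\mathcal P_i$. The load of an edge is the total weight crossing it, and the latency of a path is the sum of those of its edges. As in [2], we normalize so that $\sum_iw_i=1$ and path latencies lie in $[0,1]$, and we call this a *linear Wardrop game*.

### 3.1. *Mixed strategies and equilibria*

A profile $Q=(q_{i,s})$ gives each player a probability vector $q_i$ on $\mathcal P_i$. Let $K$ be the set of profiles and $K^*$ the set of pure ones. Player $i$ uses edge $e$ with probability $p_{i,e}=\sum_{s\ni e}q_{i,s}$. If she takes path $s$, her expected latency is

$$c_{i,s}(Q)=\sum_{e\in s}\Big(\beta_e+\alpha_ew_i+\alpha_e\sum_{j\ne i}w_jp_{j,e}\Big).\tag{1}$$

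Her mean latency is $\bar c_i=\sum_sq_{i,s}c_{i,s}$, and the *excess latency* of path $s$ is $g_{i,s}=c_{i,s}-\bar c_i$. On $K$ we have

$$\sum_sq_{i,s}\,g_{i,s}=0.\tag{2}$$

**Definition 3.1.** A profile $Q$ is a *Nash equilibrium* if $g_{i,s}(Q)\ge0$ for all $i$ and all $s\in\mathcal P_i$.

Since $c_{i,s}$ does not depend on $q_i$, this says that no player can lower her expected latency by changing her own strategy.

## 4. Distributed Algorithm

**Definition 4.1 (Linear Reward-Inaction).** Fix $b\in(0,1)$ and $Q[0]=Q_0\in K$. In round $n$, the players independently draw paths $a_i$ with laws $q_i[n]$. Player $i$ receives the reward $r_i$, equal to $1$ minus the latency of $a_i$, and sets

$$q_{i,s}[n+1]=q_{i,s}[n]+b\,r_i\,\big(\mathbf 1_{a_i=s}-q_{i,s}[n]\big).$$

The interpolated process is $Q^b(t)=Q[\lfloor t/b\rfloor]$.

**Remark 4.1.** One example shows what a convergence theorem can assert. Take one player and three parallel links with $\ell_k(f)=(f+k)/8$ for $k=1,2,3$. The only Nash equilibrium is $(1,0,0)$.

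- From $(0,\frac12,\frac12)\in K-K^*$, link 1 keeps probability zero forever. So paths of initial probability zero have to be excluded.
- From $(\frac13,\frac13,\frac13)$ with $b$ fixed, link 3 is chosen in every round with probability $\prod_{n\ge0}\big(1-\frac23(1-\frac b2)^n\big)>0$. So the limit $b\to0$ taken in [2] cannot be dropped.

### 4.1. *Mean evolution*

Write the update as $Q[n+1]=Q[n]+bG_n$. Given the past, with $Q[n]=Q$, the $(i,s)$ coordinate of $G_n$ has mean

$$q_{i,s}(1-c_{i,s})-q_{i,s}(1-\bar c_i)=-q_{i,s}g_{i,s}.$$

This leads to the replicator equation

$$\dot q_{i,s}=\phi_{i,s}(Q):=-q_{i,s}\,g_{i,s}(Q),\qquad Q(0)=Q_0.\tag{3}$$

The field $\phi$ is polynomial, so the solution $Q(t)$ is unique. It satisfies

$$q_{i,s}(t)=q_{i,s}(0)\exp\Big(-\int_0^tg_{i,s}(Q(\tau))\,d\tau\Big)\ge 0.\tag{4}$$

The sum $\sigma_i=\sum_sq_{i,s}$ obeys $\dot\sigma_i=\bar c_i(\sigma_i-1)$, so it stays equal to $1$. Hence $Q(t)$ remains in the compact set $K$ and exists for all $t\ge0$.

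### 4.2. *Approximation by the differential equation*

The next fact is known [13]. We include the standard mean square argument for completeness. Here and below, $|\cdot|$ is the Euclidean norm.

**Proposition 4.1.** *For every $T>0$, we have $\mathbb E\sup_{t\le T}|Q^b(t)-Q(t)|\to0$ as $b\to0$. In particular, $Q^b$ converges weakly to $Q$.*

**Proof.** Let $\Delta_n=Q[n]-Q(nb)$. Taylor's formula gives

$$\Delta_{n+1}=\Delta_n+b\big(G_n-\phi(Q(nb))\big)+O(b^2).$$

The vectors $\Delta_n$ and $G_n$ are uniformly bounded, and $G_n$ has conditional mean $\phi(Q[n])$. Let $L$ be a Lipschitz constant of $\phi$ on $K$. Squaring and taking expectations, we get

$$\mathbb E|\Delta_{n+1}|^2\le(1+2Lb)\,\mathbb E|\Delta_n|^2+Mb^2$$

for a constant $M$. Since $\Delta_0=0$, it follows that $\mathbb E|\Delta_n|^2\le MTe^{2LT}b$ whenever $nb\le T$.

Between times $t$ and $t'$, both $Q^b$ and $Q$ move by $O(|t-t'|+b)$. Comparing them at $m$ evenly spaced times therefore bounds the expected supremum by $O(m\sqrt b+1/m)$. Take $m=\lceil b^{-1/4}\rceil$. □

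## 5. Behavior of the System over Time

### 5.1. *The potential*

Let $F=F_1+F_2$, with linear and quadratic parts

$$F_1=\sum_e\sum_iw_i(\beta_e+\alpha_ew_i)\,p_{i,e},\qquad F_2=\sum_e\alpha_e\sum_{i<j}w_iw_j\,p_{i,e}\,p_{j,e}.$$

By (1), $\partial F/\partial q_{i,s}=w_ic_{i,s}$. Put

$$V(Q)=\sum_{i,s}w_i\,q_{i,s}\,g_{i,s}^2,\qquad\|X\|=\sum_{i,s}w_i|x_{i,s}|.$$

Along a solution of (3),

$$\frac{d}{dt}F(Q)=-\sum_{i,s}w_iq_{i,s}c_{i,s}g_{i,s}=-V,\qquad\|\dot Q\|=\sum_{i,s}w_iq_{i,s}|g_{i,s}|\le\sqrt V.\tag{5}$$

The first relation uses (2). The second is the Cauchy–Schwarz inequality, since $\sum_{i,s}w_iq_{i,s}=1$.

### 5.2. *An inequality for quadratic forms*

**Proposition 5.1.** *For every quadratic form $H$ on $\mathbb R^d$ there is $C>0$ such that*

$$|H(x)|^{3/2}\le C\sum_k|x_k|\,\big(\partial_kH(x)\big)^2\qquad\text{for all }x\in\mathbb R^d.$$

**Proof.** Write $H(x)=\frac12\,x\cdot Ax$ with $A$ symmetric. Set $y=Ax$ and $\delta=\big(\sum_k|x_k|y_k^2\big)^{1/3}$. We must show that $H(x)=O(\delta^2)$, where implied constants depend only on $A$.

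Let $S=\{k:|x_k|>\delta\}$. Split $x=u+v$, with $u$ supported in $S$ and $v$ outside $S$. Then

$$H(x)=H(u)+v\cdot y-H(v).$$

We have $|v_k|\le\delta$ and $(v_ky_k)^2\le\delta\,|x_k|y_k^2\le\delta^4$. So the last two terms are $O(\delta^2)$.

For $k\in S$, the bound $|x_k|y_k^2\le\delta^3$ gives $|y_k|\le\delta$. Hence $A_Su=(y-Av)_S=O(\delta)$, where $A_S$ is the principal submatrix indexed by $S$. Choose $\kappa$ so that $|\mu|\le\kappa\mu^2$ for each of the finitely many eigenvalues $\mu$ of the principal submatrices of $A$. Diagonalizing $A_S$ in an orthonormal basis gives

$$2|H(u)|=|u\cdot A_Su|\le\kappa\,|A_Su|^2=O(\delta^2).\qquad\square$$

### 5.3. *Convergence to an equilibrium*

**Theorem 1.** *Consider a linear Wardrop game and any $Q_0\in K$. As $b\to0$, the learning process $Q^b$ converges weakly to the solution $Q$ of (3). This solution has finite length and converges to a profile $\tilde Q$, with $\|Q(t)-\tilde Q\|=O(t^{-1/2})$.*

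*The profile $\tilde Q$ is a Nash equilibrium of the game in which player $i$ has the paths $\{s:q_{i,s}(0)>0\}$. In particular, if every path has positive initial probability, it is a Nash equilibrium of the whole game.*

**Proof.** The first assertion is Proposition 4.1. By (5), $F(Q(t))$ is nonincreasing, and it is bounded. Call its limit $\gamma$ and let $U(t)=F(Q(t))-\gamma$. Then $U\ge0$, $U\to0$ and $\dot U=-V$.

*A lower bound on $V$.* Consider the quadratic form

$$H(Q,\lambda,z)=F_2(Q)+zF_1(Q)-\gamma z^2+\sum_iw_i\lambda_i\Big(z-\sum_sq_{i,s}\Big)$$

in the unconstrained variables $Q$, $\lambda\in\mathbb R^N$ and $z\in\mathbb R$. At the point $Q=Q(t)$, $\lambda_i=\bar c_i(Q(t))$, $z=1$, we have

$$H=U,\qquad\frac{\partial H}{\partial q_{i,s}}=w_ig_{i,s},\qquad\frac{\partial H}{\partial\lambda_i}=0,\qquad\frac{\partial H}{\partial z}=2U.$$

The last equality follows from the other three, by (2) and Euler's identity $x\cdot\nabla H(x)=2H(x)$. As $w_i^2\le w_i$, Proposition 5.1 gives $U^{3/2}\le C(V+4U^2)$. Since $U\to0$, eventually $4CU^2\le\frac12U^{3/2}$. So for all large $t$,

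$$U^{3/2}\le2C\,V.\tag{6}$$

*Finite length.* If $U$ vanishes at some time, then $V=0$ from then on, and $Q(t)$ is constant by (5). Otherwise, (5) and (6) give, for large $t$,

$$\|\dot Q\|\le\frac{V}{\sqrt V}\le\sqrt{2C}\;\frac{-\dot U}{U^{3/4}}=-4\sqrt{2C}\;\frac{d}{dt}U^{1/4}.$$

Integrating, we see that the trajectory has finite length. It thus has a limit $\tilde Q\in K$, and $\|Q(t)-\tilde Q\|\le4\sqrt{2C}\,U(t)^{1/4}$ for large $t$. Inequality (6) also reads $\frac{d}{dt}U^{-1/2}\ge\frac1{4C}$. Hence $U=O(t^{-2})$, which gives the stated rate.

*The limit is an equilibrium.* If $q_{i,s}(0)=0$, then $\tilde q_{i,s}=0$ by (4). If $q_{i,s}(0)>0$, then $g_{i,s}(\tilde Q)\ge0$, since otherwise (4) would make $q_{i,s}(t)$ unbounded. □

**Remark 5.1.** The exponent $3/2$ in (6) cannot be lowered. Take two players of weight $\frac12$ and two parallel links with $\ell_1(f)=\frac f2+\frac14$ and $\ell_2(f)=\frac12$. If both players use link 1 with probability $x\in(0,1)$, then $\dot x=-x^2(1-x)/4$, so $x\to0$. Along this trajectory, $U=x^2/8$ and $V=x^3(1-x)/16$.

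## 6. Conclusion

We proved the convergence theorem of [2], with the correction required for initial profiles on the boundary of $K$, from one inequality on quadratic forms and one integration. The proof allows arbitrary weights and continua of equilibria, and it needs no stability theory, relative entropy or local analysis.

The constant in the rate depends on the game and on the initial profile, so it is not a complexity bound. Affine latencies are used only to obtain a potential of degree two, and the argument does not address potentials of higher degree.

## References

[1] E. Akin and J. Hofbauer. Recurrence of the unfit. *Mathematical Biosciences*, 61:51–62, 1982.

[2] D. Barth, O. Bournez, O. Boussaton, and J. Cohen. Distributed learning of equilibria in a routing game. *Parallel Processing Letters*, 19(2), 2009.

[3] I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. *SIAM Journal on Optimization*, 29(3):2100–2127, 2019.

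[4] O. Bournez and J. Cohen. Learning equilibria in games by stochastic distributed algorithms. arXiv:0907.1916, 2009.

[5] D. Fotakis, S. Kontogiannis, and P. Spirakis. Selfish unsplittable flows. *Theoretical Computer Science*, 348:226–239, 2005.

[6] T. Lin, Q. Qian, Y. Shi, and J. Li. Does regret matching converge in potential games? arXiv:2612.30801, 2026.

[7] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983*, pages 115–117. Università di Bologna, 1984.

[8] V. Losert and E. Akin. Dynamics of games and genes: discrete versus continuous time. *Journal of Mathematical Biology*, 17:241–251, 1983.

[9] Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, 2:43–54, 1992.

[10] Yu. I. Lyubich, G. D. Maistrovskii, and Yu. G. Ol'khovskii. Selection-induced convergence to equilibrium in a single-locus autosomal population. *Problems of Information Transmission*, 16(1):66–75, 1980.

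[11] W. Ouyang. Variational properties and KL exponent of square-transformed polyhedral composite optimization. arXiv:2506.10110, 2025.

[12] I. Panageas and G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. In *ACM Conference on Economics and Computation*, 2016. arXiv:1403.3885.

[13] P. S. Sastry, V. V. Phansalkar, and M. A. L. Thathachar. Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information. *IEEE Transactions on Systems, Man, and Cybernetics*, 24(5), 1994.

[14] P. Tseng, I. M. Bomze, and W. Schachinger. A first-order interior-point method for linearly constrained smooth optimization. *Mathematical Programming*, 127:399–424, 2011.

[15] J. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II*, 1, 1952.
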